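\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\V}{\mathbb{V}}
\DeclareMathOperator{\Prob}{\mathbb{P}}

\title{Exact Uncertainty in Value Functions by Conditioning Twice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the variance of a policy's value under a posterior over Markov decision processes. For
acyclic processes with independent transitions, Luis et al.\ (2023) showed by a moment calculation
that this variance solves an uncertainty Bellman equation exactly. We give a proof that needs no
such calculation. Sample a model, take one step in it, and record the value that the same model
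assigns to the state reached. The variance of this number can be split by conditioning on the model
or by conditioning on the state, and the equality of the two splits is the theorem. The assumptions
are unchanged and enter through a single short lemma, which we prove. The same lemma gives the gap
to the earlier upper bound of Zhou et al.\ (2020) in a few more lines.
\end{abstract}

\section{INTRODUCTION}

In model-based Bayesian reinforcement learning (RL), an agent holds a posterior over Markov decision
processes (MDPs). Each MDP assigns its own value to a policy, and the posterior variance of that
value measures \emph{epistemic} uncertainty, the part that more data can remove. It is distinct from
the \emph{aleatoric} uncertainty caused by random actions and transitions within one MDP.

An uncertainty Bellman equation (UBE) estimates the posterior variance by accumulating a local
quantity along trajectories, as the ordinary Bellman equation accumulates rewards. The main theorem
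of \citet{luis2023a} identifies the local quantity for which the estimate is exact. Their proof
rests on three lemmas. It expands the variance into raw moments, factorizes expectations involving
values and squared values, converts two squared means back into variances, and regroups the terms.
Four further lemmas relate the result to the best earlier bound.

\paragraph{Our contribution.}
We observe that the four terms of the exact UBE are the pieces of two decompositions of \emph{one}
variance, that of the sampled model's value at the sampled next state. The theorem then follows by
writing the law of total variance twice. No moments are expanded, factorized or regrouped, and the
form of the local uncertainty is read off directly. A single independence lemma serves for both the
main theorem and the comparison with the earlier bound, in place of the original seven lemmas. The
argument carries over to unknown rewards and to $Q$-values, and it shows what remains true when both
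assumptions are dropped.

\paragraph{Related work.}
\citet{odonoghue2018} introduced the UBE as an upper bound on the posterior variance, and
\citet{zhou2020} tightened the bound. Theorems~\ref{thm:ube} and~\ref{thm:gap} below, together with
their extensions to unknown rewards and $Q$-values, are due to \citet{luis2023a}; see also the
extended version \citep{luis2023b}. Theirs is the only earlier derivation that we know of. The idea
that acyclicity makes downstream values independent of the current transition comes from this line
of work. Lemma~\ref{lem:indep} is a precise form of it.

The law of total variance is a familiar tool in RL. Conditioning the return on the next state gives
the recursion of \citet{sobel1982} for a known MDP. Conditioning on the model separates epistemic
from aleatoric uncertainty \citep{depeweg2018,valdettaro2024}. \citet{luis2023a} also use the latter
split, applied to the \emph{posterior mean} value of the next state, to connect their two theorems;
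we reuse it as \eqref{eq:mean-split}. What we add is to apply both conditionings to the
\emph{sampled} value of the next state, which proves the main theorem itself.

\section{PROBLEM STATEMENT}

We work in the setting of \citet{luis2023a}. The state space $\mathcal{S}$ and action space
$\mathcal{A}$ are finite, the reward function $r$ is known, and $\gamma\in[0,1)$. The transition
function $p$ is random with posterior $\Phi$. Both $\Phi$ and the policy $\pi$ are arbitrary but
fixed, so we omit the episode index and the superscript $\pi$ on values. The expected discounted
return $V^p$ of $\pi$ under $p$ is uniformly bounded and satisfies
\begin{equation}\label{eq:bellman}
  V^p(s)=r^\pi(s)+\gamma\sum_{s'}p^\pi(s'\mid s)V^p(s'),
\end{equation}
where $r^\pi(s)=\sum_a\pi(a\mid s)r(s,a)$ and $p^\pi(s'\mid s)=\sum_a\pi(a\mid s)p(s'\mid s,a)$.
The mean model, the mean value and the posterior variance are
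\[
  \bar p=\E_{p\sim\Phi}[p],\qquad
  \bar V(s)=\E_{p\sim\Phi}[V^p(s)],\qquad
  U(s)=\V_{p\sim\Phi}[V^p(s)].
\]
For a transition function $q$ and a current state $s$, the symbol $\V_{s'\sim q}$ denotes variance
over $s'\sim q^\pi(\cdot\mid s)$ with everything else held fixed.

Let $p_x=p(\cdot\mid x,\cdot)$ be the \emph{block} of transition probabilities out of state $x$. The
\emph{graph} of $p$ has an edge $x\to y$ whenever $p(y\mid x,a)>0$ for some $a$. Episodes end in
designated \emph{terminal} states, which are absorbing under every $p$.

\begin{assumption}[Independent transitions]\label{ass:indep}
  The blocks $p_x$, $x\in\mathcal{S}$, are independent under $\Phi$.
\end{assumption}

\begin{assumption}[Acyclic MDP]\label{ass:dag}
  Almost surely, the only cycles in the graph of $p$ are the loops at terminal states.
\end{assumption}

These are the assumptions of \citet{luis2023a}, with two conventions spelled out. First, a finite
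acyclic process needs terminal states in order to run forever. Second, independence means mutual
independence. The original wording mentions two states at a time, but the theorem is false under
merely pairwise independence (Section~\ref{sec:toy}). Different actions at one state may be
dependent, and the graph may vary with $p$.

For comparison, the upper bound of \citet{zhou2020} is the unique solution $W$ of
\begin{equation}\label{eq:zhou}
  W(s)=\gamma^2w(s)+\gamma^2\sum_{s'}\bar p^\pi(s'\mid s)W(s'),
  \qquad
  w(s)=\V_{p\sim\Phi}\Bigl[\sum_{s'}p^\pi(s'\mid s)\bar V(s')\Bigr].
\end{equation}

\section{UNCERTAINTY BELLMAN EQUATION}

In this section we state the exact UBE and explain where its terms come from. Everything follows
from one experiment. Fix a state $s$, draw a model, take one step in it, and evaluate the new state
in the same model:
\begin{equation}\label{eq:experiment}
  p\sim\Phi,\qquad Y\sim p^\pi(\cdot\mid s),\qquad Z=V^p(Y).
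\end{equation}
The symbols $\Prob$, $\E$ and $\V$ without subscripts refer to this experiment. The marginal law of
$Y$ is $\bar p^\pi(\cdot\mid s)$.

\begin{theorem}[\citealp{luis2023a}]\label{thm:ube}
  Let Assumptions~\ref{ass:indep} and~\ref{ass:dag} hold. Then, for every policy $\pi$ and state $s$,
  \begin{equation}\label{eq:ube}
    U(s)=\gamma^2u(s)+\gamma^2\sum_{a,s'}\pi(a\mid s)\,\bar p(s'\mid s,a)\,U(s'),
  \end{equation}
  with local uncertainty
  \begin{equation}\label{eq:u}
    u(s)=\V_{s'\sim\bar p}[\bar V(s')]-\E_{p\sim\Phi}\bigl[\V_{s'\sim p}[V^p(s')]\bigr].
  \end{equation}
\end{theorem}
\begin{proof}
  Given in Appendix~\ref{app:ube}.
\end{proof}

Up to the factor $\gamma^2$, equation \eqref{eq:ube} is the identity
\begin{equation}\label{eq:twice}
  \underbrace{\V\bigl[\E[Z\mid p]\bigr]}_{\text{epistemic, now}}
  +\underbrace{\E\bigl[\V[Z\mid p]\bigr]}_{\text{aleatoric}}
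  \;=\;\V[Z]\;=\;
  \underbrace{\V\bigl[\E[Z\mid Y]\bigr]}_{\text{spread of mean values}}
  +\underbrace{\E\bigl[\V[Z\mid Y]\bigr]}_{\text{epistemic, next step}}.
\end{equation}
The Bellman equation identifies the left side. The assumptions are needed only on the right, where
they ensure that \emph{arriving at a state reveals nothing about its value}. The local uncertainty
is a difference of terms from opposite sides of \eqref{eq:twice}, which is why it can be negative.

Replacing $Z$ by $\bar V(Y)$ connects the exact equation with \eqref{eq:zhou}.

\begin{theorem}[\citealp{luis2023a}]\label{thm:gap}
  Let Assumptions~\ref{ass:indep} and~\ref{ass:dag} hold, and put
  $g(s)=\E_{p\sim\Phi}\bigl[\V_{s'\sim p}[V^p(s')]-\V_{s'\sim p}[\bar V(s')]\bigr]$. Then, for every
  policy $\pi$ and state $s$,
  \[
    u(s)=w(s)-g(s)
    \qquad\text{and}\qquad
    g(s)=\E_{p\sim\Phi}\bigl[\V_{s'\sim p}[V^p(s')-\bar V(s')]\bigr]\ge0.
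  \]
\end{theorem}
\begin{proof}
  Given in Appendix~\ref{app:gap}.
\end{proof}

\begin{corollary}[\citealp{zhou2020}]
  Assumptions~\ref{ass:indep} and~\ref{ass:dag} imply $W\ge U$.
\end{corollary}
\begin{proof}
  View $\bar p^\pi$ as a stochastic matrix. Subtracting \eqref{eq:ube} from \eqref{eq:zhou} gives
  $W-U=\gamma^2g+\gamma^2\bar p^\pi(W-U)$, so
  $W-U=\sum_{k\ge0}\gamma^{2k+2}(\bar p^\pi)^kg\ge0$.
\end{proof}

\subsection{Toy Example}\label{sec:toy}

Take one action, $\gamma>0$, states $s_0,\dots,s_3$ and a terminal state. For $i=0,1,2$, state $s_i$
leads to $s_{i+1}$ with probability $X_i$ and terminates otherwise. State $s_3$ pays $\gamma^{-2}$
and terminates, and all other rewards are zero. Thus $V^p(s_1)=X_1X_2$ and
$V^p(s_0)=\gamma X_0X_1X_2$. Let $X_1,X_2$ be independent fair bits, so that $\bar V(s_1)=1/4$ and
$U(s_1)=3/16$.

First let $X_0=1/2$. Starting from $s_0$, the variable $Z$ is Bernoulli with mean $1/8$, and
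\eqref{eq:twice} reads
\[
  \tfrac{3}{64}+\tfrac{4}{64}=\tfrac{7}{64}=\tfrac{1}{64}+\tfrac{6}{64}.
\]
Hence $u(s_0)=-3/64$ and $U(s_0)=3\gamma^2/64$.

Now let $X_0=X_1+X_2 \bmod 2$. The blocks are pairwise independent, but arriving at $s_1$ reveals
that its value is zero. Here $U(s_0)=0$, while the right side of \eqref{eq:ube} equals
$7\gamma^2/64$. Assumption~\ref{ass:indep} therefore has to be read as mutual independence.

\section{CONCLUSIONS}

We proved the exact UBE of \citet{luis2023a} by splitting the variance of the next-state value in
two ways. Conditioning on the model gives the uncertainty at the current state, conditioning on the
next state gives the uncertainty one step later, and the two remaining terms form the local
uncertainty. Independence and acyclicity serve only to ensure that a transition carries no
information about the value of its destination.

\begin{thebibliography}{9}

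\bibitem[Depeweg et~al.(2018)]{depeweg2018}
S.~Depeweg, J.~M. Hern\'andez-Lobato, F.~Doshi-Velez, and S.~Udluft.
Decomposition of uncertainty in Bayesian deep learning for efficient and risk-sensitive learning.
In \emph{ICML}, 2018.

\bibitem[Duff(2002)]{duff2002}
M.~O. Duff.
\emph{Optimal Learning: Computational Procedures for Bayes-Adaptive Markov Decision Processes}.
PhD thesis, University of Massachusetts Amherst, 2002.

\bibitem[Luis et~al.(2023a)]{luis2023a}
C.~E. Luis, A.~G. Bottero, J.~Vinogradska, F.~Berkenkamp, and J.~Peters.
Model-based uncertainty in value functions.
In \emph{AISTATS}, PMLR 206:8029--8052, 2023. arXiv:2302.12526.

\bibitem[Luis et~al.(2023b)]{luis2023b}
C.~E. Luis, A.~G. Bottero, J.~Vinogradska, F.~Berkenkamp, and J.~Peters.
Model-based epistemic variance of values for risk-aware policy optimization.
arXiv:2312.04386, 2023.

\bibitem[O'Donoghue et~al.(2018)]{odonoghue2018}
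B.~O'Donoghue, I.~Osband, R.~Munos, and V.~Mnih.
The uncertainty Bellman equation and exploration.
In \emph{ICML}, 2018. arXiv:1709.05380.

\bibitem[Sobel(1982)]{sobel1982}
M.~J. Sobel.
The variance of discounted Markov decision processes.
\emph{Journal of Applied Probability}, 19(4):794--802, 1982.

\bibitem[Valdettaro and Faisal(2024)]{valdettaro2024}
F.~Valdettaro and A.~A. Faisal.
Offline Bayesian aleatoric and epistemic uncertainty quantification and posterior value optimisation
in finite-state MDPs.
In \emph{UAI}, 2024. arXiv:2406.02456.

\bibitem[Zhou et~al.(2020)]{zhou2020}
Q.~Zhou, H.~Li, and J.~Wang.
Deep model-based reinforcement learning via estimated uncertainty and conservative policy
optimization.
In \emph{AAAI}, 2020. arXiv:1911.12574.

\end{thebibliography}

\appendix

\section{THEORY PROOFS}

Fix $s$ and consider the experiment \eqref{eq:experiment}. Apart from the Bellman equation
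\eqref{eq:bellman}, the only result we quote is the law of total variance:
$\V[Z]=\V[\E[Z\mid X]]+\E[\V[Z\mid X]]$ for any square-integrable $Z$ and any random variable $X$.

\subsection{Proof of Theorem~\ref{thm:ube}}\label{app:ube}

We first check that arriving at a state reveals nothing about its value.

\begin{lemma}\label{lem:indep}
  Let Assumptions~\ref{ass:indep} and~\ref{ass:dag} hold. If $\Prob(Y=y)>0$, then $V^p(y)$ is
  independent of $(p_s,Y)$.
\end{lemma}
\begin{proof}
  If $s$ is terminal, then $y=s$ and $V^p(y)$ is constant. Otherwise, let $p_{-s}$ collect the
  blocks other than $p_s$. Since $Y$ is drawn using $p_s$ alone, $(p_s,Y)$ is independent of
  $p_{-s}$ by Assumption~\ref{ass:indep}. It suffices to show that $V^p(y)$ is almost surely a
  function of $p_{-s}$.

  Let $C$ be the event that the graph of $p$ has a path, possibly empty, from $y$ to $s$. A shortest
  such path uses no edge out of $s$, so $C$ is determined by $p_{-s}$. Together with a step from $s$
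  to $y$ the path would close a cycle, so $\Prob(C)\Prob(Y=y)=\Prob(C,\,Y=y)=0$ by
  Assumption~\ref{ass:dag}. Thus, almost surely, trajectories from $y$ never visit $s$, and $V^p(y)$
  is unchanged when $p_s$ is replaced by a fixed block.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ube}]
  Condition on $p$. By \eqref{eq:bellman}, $\gamma\E[Z\mid p]=V^p(s)-r^\pi(s)$, which has variance
  $U(s)$. The law of total variance gives
  \begin{equation}\label{eq:given-p}
    \gamma^2\V[Z]=U(s)+\gamma^2\E_{p\sim\Phi}\bigl[\V_{s'\sim p}[V^p(s')]\bigr].
  \end{equation}
  Condition on $Y$ instead. Given $Y=y$, we have $Z=V^p(y)$, which by Lemma~\ref{lem:indep} still has
  mean $\bar V(y)$ and variance $U(y)$. Since $Y\sim\bar p^\pi(\cdot\mid s)$, the same law gives
  \begin{equation}\label{eq:given-y}
    \V[Z]=\V_{s'\sim\bar p}[\bar V(s')]+\sum_{s'}\bar p^\pi(s'\mid s)U(s').
  \end{equation}
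  Substituting \eqref{eq:given-y} into \eqref{eq:given-p} yields \eqref{eq:ube}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

\begin{proof}
  The law of total variance for $\bar V(Y)$, conditioned on $p$, reads
  \begin{equation}\label{eq:mean-split}
    \V_{s'\sim\bar p}[\bar V(s')]=w(s)+\E_{p\sim\Phi}\bigl[\V_{s'\sim p}[\bar V(s')]\bigr].
  \end{equation}
  Inserting this in \eqref{eq:u} gives $u(s)=w(s)-g(s)$. Next put $D=V^p-\bar V$. For fixed $p$, the
  variance of the sum $\bar V+D$ is
  \[
    \V_{s'\sim p}[V^p(s')]=\V_{s'\sim p}[\bar V(s')]+\V_{s'\sim p}[D(s')]+2\sum_y c_yD(y),
  \]
  where $c_y=p^\pi(y\mid s)\bigl(\bar V(y)-\sum_{s'}p^\pi(s'\mid s)\bar V(s')\bigr)$ depends only on
  $p_s$. If $\Prob(Y=y)=0$, then $c_y=0$ almost surely. Otherwise Lemma~\ref{lem:indep} gives
  $\E[c_yD(y)]=\E[c_y]\E[D(y)]=0$. Taking expectations leaves
  $g(s)=\E_{p\sim\Phi}[\V_{s'\sim p}[D(s')]]\ge0$.
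\end{proof}

\section{THEORY EXTENSIONS}

\subsection{Unknown Reward Function}

Let the model $\mathcal{M}=(p,r)$ include square-integrable random rewards, known at terminal states.
Suppose that $r$ is independent of $p$ and that the vectors $r_x=r(x,\cdot)$ are independent across
states. Means and variances of values are now taken over $\mathcal{M}$.

The proof of Lemma~\ref{lem:indep} shows that, when $\Prob(Y=y)>0$, the value $V^{\mathcal{M}}(y)$ is
almost surely a function of $(p_x,r_x)_{x\ne s}$. Hence \eqref{eq:given-y} is unchanged, and the two
summands of $V^{\mathcal{M}}(s)=r^\pi(s)+\gamma\E[Z\mid\mathcal{M}]$ are independent. So
\eqref{eq:given-p} holds with $U(s)-\V[r^\pi(s)]$ in place of $U(s)$, and
\[
  U(s)=\V[r^\pi(s)]+\gamma^2u(s)+\gamma^2\sum_{s'}\bar p^\pi(s'\mid s)U(s').
\]

\subsection{Extension to \texorpdfstring{$Q$}{Q}-values}

Return to known rewards, and let $\bar Q(s,a)$ and $U(s,a)$ be the posterior mean and variance of
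$Q^p(s,a)$. Fix $(s,a)$, let $Y=(s',a')$ be the next state-action pair, drawn with probability
$p(s'\mid s,a)\pi(a'\mid s')$, and put $Z=Q^p(Y)$. The graph of $p$ contains the edges of all
actions, so the proof of Lemma~\ref{lem:indep} applies to $Q^p(s',a')$. Moreover,
$\gamma\E[Z\mid p]=Q^p(s,a)-r(s,a)$. Conditioning on $p$ and on $Y$ as before gives
\begin{align*}
  U(s,a)&=\gamma^2u(s,a)+\gamma^2\sum_{s',a'}\bar p(s'\mid s,a)\pi(a'\mid s')U(s',a'),\\
  u(s,a)&=\V[\bar Q(Y)]-\E\bigl[\V[Q^p(Y)\mid p]\bigr].
\end{align*}
The proof of Theorem~\ref{thm:gap} also applies, with $Q$ in place of $V$ and with $y$ ranging over
state-action pairs.

\subsection{Arbitrary Posteriors}

Equation \eqref{eq:given-p} uses neither assumption. Without Lemma~\ref{lem:indep}, the mean and
variance of $Z$ given $Y=y$ are those of $V^p(y)$ under the updated posterior
$\Phi_y(dp)\propto p^\pi(y\mid s)\Phi(dp)$. Call them $\bar V^+(y)$ and $U^+(y)$. For every $\Phi$,
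including those with cycles and correlations, the same two conditionings give
\[
  U(s)=\gamma^2\Bigl(\V[\bar V^+(Y)]-\E_{p\sim\Phi}\bigl[\V_{s'\sim p}[V^p(s')]\bigr]\Bigr)
       +\gamma^2\E[U^+(Y)].
\]
This is a recursion over pairs of a state and a belief, as in Bayes-adaptive MDPs \citep{duff2002}.
Theorem~\ref{thm:ube} is the case in which the update leaves the law of $V^p(y)$ unchanged.

\end{document}
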